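# Learning Many Classes from Noisy Unlabelled Pairs using Sample Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that recovers $k$ classes without seeing any label. Its input consists of pairs of examples whose two members tend to share a class. The mismatch rates are unknown and may depend on the classes. Any two classes are separated by a hyperplane with margin $\gamma$, and their distributions are otherwise arbitrary. For mismatch rates bounded away from $1/2$, the algorithm reaches error $\varepsilon$ in time $(k/\varepsilon)^{O(\log(2/\gamma))}$, and it can be used with kernels. It repeatedly refines a representation computed from *sample averages* over the pairs. This representation yields a training set whose labels are all correct with high probability, up to the names of the classes. When the classes are separated by equations instead of inequalities, the running time is polynomial.

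## 1 Introduction

Pairs of examples that probably share a class are much easier to collect than labels. Two mails from one sender usually belong in the same folder, and two consecutive frames of a recording usually have the same speaker. Such pairs are noisy, and the chance of a mismatch depends on the classes involved. This paper asks whether they suffice to recover many classes efficiently.

Stempfel, Ralaivola and Denis [1] handle class dependent noise in two steps: they turn the noisy data into a correctly labelled set by averaging, and they pass this set to an SVM. They consider two classes and known noise rates, and they ask for a PAC guarantee for such a strategy. The second member of a pair can be viewed as a label corrupted by class dependent noise [2]. In our setting, however, the noise process is unknown and its output ranges over the whole input space. We know of no earlier algorithm that recovers $k$ classes with margin $\gamma$ from pairs in quasi-polynomial time, even when no pair is mismatched.

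We show that the two-step strategy can be carried out in time

$$\exp\Big(O\big(\log\tfrac{k}{\rho\varepsilon}\cdot\log\tfrac2\gamma\big)\Big),$$

where $\rho$ measures the quality of the pairs. This is polynomial in $k/(\rho\varepsilon)$ for a fixed margin, polynomial in $1/\gamma$ when the other parameters are fixed, and quasi-polynomial in general. We need no optimization oracle, no linear independence of the class means and no lower bound on the class probabilities.

The model and earlier work are the subject of Section 2. Section 3 describes the algorithm and proves the main result, Theorem 1. Section 4 gives examples, including a family for which the running time is polynomial.

## 2 Notation and Definition of the Problem

The input space $\mathcal X$ is a separable real Hilbert space, and all examples lie in its unit ball. There are $k\ge2$ classes. Class $i$ has a distribution $D_i$ concentrated on a set $\mathcal X_i$, and these sets are disjoint. We write $y(\mathbf x)$ for the class of $\mathbf x$ and $\mathbb 1_i$ for the indicator of $\mathcal X_i$. Tensors carry the Hilbert–Schmidt norm.

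**Definition 1 ($\gamma$-separable classes).** *For $\gamma\in(0,1]$, the classes are $\gamma$-separable if for all $i\ne j$ there are a unit vector $\mathbf w$ and a real $w_0$ such that $\mathbf w\cdot\mathbf x+w_0\ge\gamma$ on $\mathcal X_i$ and $\mathbf w\cdot\mathbf x+w_0\le-\gamma$ on $\mathcal X_j$.*

A class need not be linearly separable from the union of the others.

**Definition 2 (Noisy pair process).** *Let $J$ be a symmetric nonnegative $k\times k$ matrix whose entries sum to $1$. Let $\pi_i>0$ be its row sums and $\Pi=\operatorname{diag}(\pi_i)$. A pair is drawn by choosing $(i,j)$ with probability $J_{ij}$, and then $\mathbf x\sim D_i$ and $\mathbf x'\sim D_j$ independently. The process has quality $\rho\in(0,1]$ if $J\succeq\rho\Pi$.*

Symmetry can be enforced by swapping the members at random. Noise-free pairs have $J=\Pi$ and $\rho=1$. If each class receives a partner from another class with probability at most $\eta<1/2$, diagonal dominance gives $\rho=1-2\eta$. For two classes with mismatch rates $\eta^+$ and $\eta^-$, one can take $\rho=1-\eta^+-\eta^-$, the quantity that appears in [1]. When it vanishes, the two members are independent.

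Each member of a pair has distribution $D=\sum_i\pi_iD_i$. Expectations of functions of one example are taken under $D$.

**Definition 3 (Faithful representation).** *A map $\mathbf q$ from the unit ball to a Hilbert space is $\varepsilon$-faithful if there is a set $\mathcal G$ with $D(\mathcal G)\ge1-\varepsilon$ such that, for all $\mathbf x,\mathbf z\in\mathcal G$,*

$$\|\mathbf q(\mathbf x)-\mathbf q(\mathbf z)\|^2\le\rho/2\iff y(\mathbf x)=y(\mathbf z).$$

The problem is to compute such a map from independent pairs, given $k,\gamma,\rho$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Running time counts real operations and inner products in $\mathcal X$. Diagonalizing a symmetric matrix is counted as a polynomial-time step.

For two classes, Balcan and Blum [3] learn from conditionally independent views in polynomial time, without a margin. For $k$ classes with disjoint supports, noise-free pairs determine the classes [4], and consistent estimators exist [5], but these results give no efficient algorithm. The moment methods of [6, 7] use three views, and their cost depends on the conditioning of the class means in a fixed feature space. Canonical correlation analysis works with two views when the means are far apart relative to the spread of the classes [8]. Definition 1 implies neither condition. The analyses of contrastive learning in [9–11] assume that a loss has been minimized over a sufficiently rich class of representations.

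The general tools for handling $k$ hyperplanes are costly. Random projection [12] followed by a histogram takes time exponential in $1/\gamma^2$. Even with labels, the algorithms of [13] and [14] for an intersection of $k$ halfspaces take time $k^{O(1/\gamma)}$ and roughly exponential in the square root of the dimension, respectively.

We borrow three ideas. Each round of our algorithm is a variant of regularized kernel canonical correlation analysis [15]. The condition that the rounds achieve is a form of low-degree multicalibration [16–18], obtained by the usual potential argument. The polynomials of Lemma 4 are of Newman's type [19], used for learning with a margin in [20]. What is new is that this calibration can be achieved without labels, and that it forces the recovery of every class.

## 3 The Paired Sample Average Machine

### 3.1 High Level Description

Fix two integers $n_1\ge2$ and $n_2\ge1$. For a representation $\mathbf q$, define

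$$\mathbf u_{\mathbf q}(\mathbf x)=\frac{(1,\mathbf q(\mathbf x))}{\sqrt{1+\|\mathbf q(\mathbf x)\|^2}},\qquad \mathbf v(\mathbf x)=\frac{(1,\mathbf x)}{\sqrt2},\qquad \Psi_{\mathbf q}=\mathbf u_{\mathbf q}^{\otimes2n_1}\otimes\mathbf v^{\otimes n_2}.$$

Thus $\|\Psi_{\mathbf q}(\mathbf x)\|\le1$. Algorithm 1 alternates between two steps.

1. It computes a representation $\mathbf q_t$ from two sample averages of the current features $\Phi_t$.
2. It appends $\Psi_{\mathbf q_t}$ to the features.

> **Algorithm 1** Paired Sample Average Machine
>
> **Input:** $n_1,n_2$, a number of rounds $T$, a batch size $m$
>
> Set $\Phi_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $m$ fresh pairs $(\mathbf x_l,\mathbf x'_l)$.
> 2. Let $\hat C=\frac1m\sum_l\Phi_t(\mathbf x_l)\otimes\Phi_t(\mathbf x_l)$.
> 3. Symmetrize $\frac1m\sum_l\Phi_t(\mathbf x_l)\otimes\Phi_t(\mathbf x'_l)$ and set its negative eigenvalues to zero. Call the result $\hat B$.
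> 4. Let $\mathbf q_t=\hat B^{1/2}(I+\hat C)^{-1}\Phi_t$ and $\Phi_{t+1}=(\Phi_t,\Psi_{\mathbf q_t})$.
>
> **Output:** $\mathbf q_t$, for $t$ drawn uniformly from $\{0,\dots,T-1\}$

The tensors are never written down. The vector $\mathbf q_t(\mathbf x)$ depends only on the projection of $\Phi_t(\mathbf x)$ onto the span of the $2m$ feature vectors of batch $t$. It can therefore be computed from the kernel $\kappa_t(\mathbf x,\mathbf z)=\Phi_t(\mathbf x)\cdot\Phi_t(\mathbf z)$, which satisfies

$$\kappa_{t+1}(\mathbf x,\mathbf z)=\kappa_t(\mathbf x,\mathbf z)+\big(\mathbf u_{\mathbf q_t}(\mathbf x)\cdot\mathbf u_{\mathbf q_t}(\mathbf z)\big)^{2n_1}\Big(\frac{1+\mathbf x\cdot\mathbf z}2\Big)^{n_2}.$$

We store these values for all sampled points. Training, and evaluation at a new point, then take time polynomial in $m,T,n_1,n_2$.

The analysis has two parts. We first show that the algorithm implicitly performs a regression on hidden codes of the classes. This regression defines class scores $f_i$. When it stops improving, the weights $\mathbb 1_if_j$ and $\mathbb 1_jf_i$ have nearly the same low-order moments, although they lie on opposite sides of a hyperplane. For nonnegative scores, both weights would have to be small. Our scores may be negative, and the algorithm cannot clip them because it does not know them. The second part of the analysis overcomes this difficulty.

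### 3.2 Generation of the Representation

**Hidden Codes of the Classes.** Put $G=\Pi^{-1}J\Pi^{-1}$. Let $\mathbf h_i$ and $\mathbf b_i$ be the $i$th columns of $G^{1/2}$ and $G^{-1/2}$. They form dual bases of $\mathbb R^k$. The code of an example is $\mathbf h(\mathbf x)=\mathbf h_{y(\mathbf x)}$, so that $\mathbf b_i\cdot\mathbf h=\mathbb 1_i$.

**Lemma 1.** *We have $\|\mathbf h_i\|^2\le1/\pi_i$, $\ \mathbb E\|\mathbf h\|^2\le k$, $\ \|\mathbf b_i\|^2\le\pi_i/\rho$ and $\|\sum_i\mathbf b_i\|=1$. For $i\ne j$, $\|\mathbf h_i-\mathbf h_j\|^2\ge2\rho$. If $\Phi$ is a bounded feature map and $M$ is the operator $\mathbf a\mapsto\mathbb E[(\Phi\cdot\mathbf a)\,\mathbf h]$, then a random pair satisfies*

$$\mathbb E[\Phi(\mathbf x)\otimes\Phi(\mathbf x')]=M^*M.$$

*Proof.* The first two bounds follow from $G_{ii}=J_{ii}/\pi_i^2\le1/\pi_i$. The inequalities $G\succeq\rho\Pi^{-1}\succeq\rho I$ give the bounds on $\mathbf b_i$ and on $\mathbf h_i-\mathbf h_j$. Since $J\mathbf 1=\boldsymbol\pi$, we have $\|\sum_i\mathbf b_i\|^2=\boldsymbol\pi^\top J^{-1}\boldsymbol\pi=1$. Finally, with $\boldsymbol\mu_i=\mathbb E_{D_i}\Phi$, both sides of the last identity equal $\sum_{i,j}J_{ij}\,\boldsymbol\mu_i\otimes\boldsymbol\mu_j$. ∎

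Consider the ridge regression of the codes on $\Phi_t$:

$$\mathcal L_t=\min_W\ \mathbb E\|\mathbf h-W\Phi_t\|^2+\|W\|^2.$$

Its solution is $W_t=M(I+C)^{-1}$, where $C=\mathbb E[\Phi_t\otimes\Phi_t]$ and $M$ is the operator of Lemma 1 for $\Phi_t$. Let $\mathbf p_t=W_t\Phi_t$. The algorithm has no access to $\mathbf p_t$, but it estimates its inner products.

**Concentration of the Sample Estimates.**

**Lemma 2.** *Let $\zeta>0$ and $m\ge36T^7/(\delta\zeta^2)$. With probability at least $1-\delta/2$, for all $t<T$ and all $\mathbf x,\mathbf z$,*

$$|\mathbf q_t(\mathbf x)\cdot\mathbf q_t(\mathbf z)-\mathbf p_t(\mathbf x)\cdot\mathbf p_t(\mathbf z)|\le\zeta.\tag{1}$$

*Proof.* We have $\|\Phi_t\|^2\le T$. Given the earlier batches, $\hat C$ and the symmetrized average are unbiased estimates of $C$ and $B=M^*M$. Each has mean squared error at most $T^2/m$. Removing negative eigenvalues is a projection onto a convex set containing $B$, so it does not increase the error. By Chebyshev's inequality, all $2T$ errors are at most $\zeta_0=\zeta/(3T^2)$, except with probability $2T^3/(m\zeta_0^2)\le\delta/2$.

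On this event, $R=(I+C)^{-1}$ and $\hat R=(I+\hat C)^{-1}$ are contractions whose difference has operator norm at most $\zeta_0$. The operator norm of $B$ is at most $T$. Hence that of $\hat R\hat B\hat R-RBR$ is at most $(1+2T)\zeta_0$. The difference in (1) is this operator evaluated between $\Phi_t(\mathbf x)$ and $\Phi_t(\mathbf z)$, so it is at most $3T^2\zeta_0$ in absolute value. ∎

Call a bounded map $\mathbf p$ with values in $\mathbb R^k$ *$\tau$-calibrated* if

$$\mathbb E\|\mathbf h-\mathbf p\|^2\le k\qquad\text{and}\qquad\big\|\mathbb E[(\mathbf h-\mathbf p)\otimes\Psi_{\mathbf p}]\big\|\le\tau.$$

**Proposition 1.** *Let $\tau\in(0,1)$, $\zeta=\tau^2/(8n_1k)$, $T=\lceil8k/(\delta\tau^2)\rceil$ and $m=\lceil36T^7/(\delta\zeta^2)\rceil$. With probability at least $1-\delta$, the returned round $t$ satisfies (1) and $\mathbf p_t$ is $\tau$-calibrated.*

*Proof.* Put $\mathbf r=\mathbf h-\mathbf p_t$ and $A_t=\mathbb E[\mathbf r\otimes\Psi_{\mathbf q_t}]$. Use $(W_t,A_t/2)$ as a candidate in the next regression. Since $\|\Psi_{\mathbf q_t}\|\le1$,

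$$\mathcal L_{t+1}\le\mathcal L_t-\|A_t\|^2+\tfrac14\|A_t\|^2+\tfrac14\|A_t\|^2.$$

As $\mathcal L_0\le k$, we obtain $\mathbb E\|\mathbf r\|^2\le k$ and $\sum_t\|A_t\|^2\le2k$. A random round therefore has $\|A_t\|^2\le\tau^2/2$ with probability at least $1-\delta/2$.

It remains to replace $\Psi_{\mathbf q_t}$ by $\Psi_{\mathbf p_t}$. In the fraction

$$\mathbf u_{\mathbf q}(\mathbf x)\cdot\mathbf u_{\mathbf q}(\mathbf z)=\frac{1+\mathbf q(\mathbf x)\cdot\mathbf q(\mathbf z)}{\sqrt{(1+\|\mathbf q(\mathbf x)\|^2)(1+\|\mathbf q(\mathbf z)\|^2)}},$$

the denominator is at least $1$ and the value lies in $[-1,1]$. Under (1), the replacement changes the numerator by at most $\zeta$, and the ratio of the denominators lies in $[1-\zeta,1+\zeta]$. So the fraction changes by at most $2\zeta$, and the kernels of the two feature maps differ by at most $4n_1\zeta$.

For any bounded $\Psi$ and independent $\mathbf x,\mathbf z\sim D$,

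$$\|\mathbb E[\mathbf r\otimes\Psi]\|^2=\mathbb E\big[(\mathbf r(\mathbf x)\cdot\mathbf r(\mathbf z))\,(\Psi(\mathbf x)\cdot\Psi(\mathbf z))\big].$$

The replacement changes this quantity by at most $4n_1\zeta k=\tau^2/2$. Lemma 2 completes the proof. ∎

### 3.3 From Margins to Correct Classes

Let $\sigma\in(0,1)$, and fix a $\tau$-calibrated map $\mathbf p$ with

$$\tau=\sqrt\rho\,\sigma\,k^{-n_1}2^{-n_2}.\tag{2}$$

Write $\mathbf u=\mathbf u_{\mathbf p}$ and define

$$\omega=(1+\|\mathbf p\|^2)^{-1/2},\qquad f_i=\mathbf b_i\cdot\mathbf p,\qquad g_i=\sqrt\rho\,\omega f_i.$$

Then $\mathbf p=\sum_if_i\mathbf h_i$. Both $\omega$ and $g_i$ are linear forms in the unit vector $\mathbf u=(\omega,\omega\mathbf p)$. The first has norm $1$, and the second has norm at most $\sqrt{\pi_i}$.

Let $\mathcal P_r$ be the set of functions $\mathbf x\mapsto\mathbf a\cdot\mathbf v(\mathbf x)^{\otimes r}$ with $\|\mathbf a\|\le1$. In particular $1\in\mathcal P_0$, and a product of members of $\mathcal P_r$ and $\mathcal P_{r'}$ belongs to $\mathcal P_{r+r'}$.

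A *test* is a member of some $\mathcal P_r$ with $r\le n_2$, multiplied by at most $n_1$ *quadratic factors*. A quadratic factor has the form $c_0+\lambda(\mathbf u)\lambda'(\mathbf u)$, where $\lambda,\lambda'$ are linear forms and $|c_0|+\|\lambda\|\|\lambda'\|\le1$.

**Lemma 3.** *Every test $\psi$ satisfies*

$$|\mathbb E[(\mathbb 1_i-f_i)\psi]|\le\sigma\sqrt{\pi_i},\qquad\big|\mathbb E\big[(1-\textstyle\sum_if_i)\psi\big]\big|\le\sigma.\tag{3}$$

*If $g_iF$ and $g_jF$ are tests, then*

$$\big|\mathbb E[\mathbb 1_i\,g_jF]-\mathbb E[\mathbb 1_j\,g_iF]\big|\le2\sigma.\tag{4}$$

*Proof.* Since $\|\mathbf u\|=1$, a quadratic factor is a linear form in $\mathbf u\otimes\mathbf u$ of norm at most $\sqrt{k+1}\le k$. Missing factors can be filled in with the constant $1$, which is a quadratic factor and also a linear form in $\mathbf v$ of norm $\sqrt2$. Thus $\psi$ is a linear form in $\Psi_{\mathbf p}$ of norm at most $k^{n_1}2^{n_2}$.

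By (2), $|\mathbb E[\mathbf b\cdot(\mathbf h-\mathbf p)\,\psi]|\le\sqrt\rho\,\sigma\|\mathbf b\|$ for every $\mathbf b\in\mathbb R^k$. Taking $\mathbf b=\mathbf b_i$ and $\mathbf b=\sum_i\mathbf b_i$ gives (3). For (4), apply (3) to both terms and use $f_ig_j=f_jg_i$. ∎

We need two elementary facts in order to exploit (4).

**Lemma 4.** *For integers $r,c\ge1$, let $\theta=4^{-c}$ and*

$$N_{r,c}(z)=\prod_{l=0}^{r-1}\Big(\frac{2^{-l}+z}4\Big)^{2c}.$$

*Then $0\le N_{r,c}\le1$ on $[-1,1]$ and $N_{r,c}\ge2^{-4cr^2}$ on $[0,1]$. For $z\in[2^{-r},1]$, we have $N_{r,c}(-z)\le\frac\theta2N_{r,c}(z)$.*

*Proof.* The first claim is clear. On $[0,1]$ the product is at least $2^{-cr(r+3)}\ge2^{-4cr^2}$. For the last claim, all the ratios $|2^{-l}-z|/(2^{-l}+z)$ are at most $1$, and one with $2^{-l-1}\le z\le2^{-l}$ is at most $1/3$. Finally, $9^{-c}\le\theta/2$. ∎

**Lemma 5.** *Let $\theta\in(0,1)$ and $X_0,\dots,X_L\in[0,1]$. Suppose that*

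$$X_l\le\tfrac\theta2\sqrt{X_{l-1}X_{l+1}}+\xi\quad(0<l<L),\qquad\text{where }\xi\le\tfrac12\theta^{L^2/4}.$$

*Then $X_l\le\theta^{\,l(L-l)}$ for all $l$.*

*Proof.* The numbers $Y_l=\theta^{\,l(L-l)}$ satisfy $Y_l=\theta\sqrt{Y_{l-1}Y_{l+1}}$ and $Y_l\ge2\xi$. Let $\Lambda=\max_lX_l/Y_l$. If the maximum is attained at an endpoint, then $\Lambda\le1$. If it is attained at an interior $l$, then $\Lambda Y_l\le\Lambda Y_l/2+Y_l/2$, and again $\Lambda\le1$. ∎

The exponent in Lemma 5 is quadratic in $L$. This is what allows short chains, and hence tests of low degree, in the next proof.

**Proposition 2.** *Suppose the classes are $\gamma$-separable. Let $a\ge1$ be an integer, and set*

$$\ell=\lceil\log_2(2/\gamma)\rceil,\qquad n_1=170\ell,\qquad n_2=16a,\qquad\sigma=2^{-300a\ell}.$$

*Then $\mathbb E[\mathbb 1_i|g_ig_j|]\le2^{-a}$ for all $i\ne j$.*

*Proof.* Take the hyperplane of Definition 1 and put $s(\mathbf x)=(\mathbf w\cdot\mathbf x+w_0)/2$. Both classes are nonempty, so $|w_0|\le1$ and $s\in\mathcal P_1$. We have $s\in[2^{-\ell},1]$ on $\mathcal X_i$ and $-s\in[2^{-\ell},1]$ on $\mathcal X_j$.

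*Case 1: $\ell\le a$.* Let $c=\lceil a/\ell\rceil$, so that $a\le c\ell\le2a$. Put $\theta=4^{-c}$, $P=N_{\ell,c}(s)$ and $Q=N_{\ell,c}(-s)$. Each of $P,Q$ is a product of $2c\ell\le n_2$ members of $\mathcal P_1$. By Lemma 4, $Q\le\frac\theta2P$ on $\mathcal X_i$ and $P\le\frac\theta2Q$ on $\mathcal X_j$.

Let $L=4\ell+1$. For $e=0,\dots,2\ell$, define

$$X_{2e}=\mathbb E[\mathbb 1_j\,g_i^{2e}g_j^{4\ell-2e}Q],\qquad X_{2e+1}=\mathbb E[\mathbb 1_i\,g_i^{2e}g_j^{4\ell-2e}P].$$

These numbers lie in $[0,1]$. For $e<2\ell$, apply (4) with $F=g_i^{2e}g_j^{4\ell-2e-1}P$, replace $P$ by $\frac\theta2Q$, and use the Cauchy–Schwarz inequality:

$$X_{2e+1}\le\mathbb E\big[\mathbb 1_j|g_i|^{2e+1}|g_j|^{4\ell-2e-1}P\big]+2\sigma\le\tfrac\theta2\sqrt{X_{2e}X_{2e+2}}+2\sigma.$$

For $e>0$, the choice $F=g_i^{2e-1}g_j^{4\ell-2e}Q$ gives in the same way

$$X_{2e}\le\mathbb E\big[\mathbb 1_i|g_i|^{2e-1}|g_j|^{4\ell-2e+1}Q\big]+2\sigma\le\tfrac\theta2\sqrt{X_{2e-1}X_{2e+1}}+2\sigma.$$

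The tests used here have $2\ell\le n_1$ quadratic factors. Since $\theta^{L^2/4}\ge2^{-25a\ell}\ge4\sigma$, Lemma 5 yields $X_{2\ell+1}\le2^{-8c\ell^2}$. On $\mathcal X_i$ we have $P\ge2^{-4c\ell^2}$, so

$$\mathbb E[\mathbb 1_i(g_ig_j)^{2\ell}]\le2^{-4c\ell^2}.$$

Jensen's inequality gives $\mathbb E[\mathbb 1_i|g_ig_j|]\le2^{-2c\ell}\le2^{-a}$.

*Case 2: $a<\ell$.* We now apply the polynomial of Lemma 4 to $z=g_ig_j$, and run the chain along the powers of $s$. Let $c=\lceil\ell/a\rceil$, so that $\ell\le ca\le2\ell$. Put

$$\theta=4^{-c},\qquad N=N_{2a,c},\qquad\nu=80ca,\qquad L=16a+1,\qquad z_l=(-1)^{l+1}z.$$

For $l=0,\dots,L$, define

$$X_l=\mathbb E\big[\mathbb 1_i\,\mathbb 1\{z_l>0\}\,|z|^{\nu+1}s^lN(|z|)\big]\in[0,1].$$

Fix $0<l<L$ and let $S=z^\nu(-s)^lN(z_l)$. Both $zS$ and $g_i^2S$ are tests, because $l\le n_2$ and they have $\nu+1+4ca\le n_1$ quadratic factors. Since $\nu$ is even, $S\ge0$ on $\mathcal X_j$. Therefore (4) with $F=g_iS$ gives $\mathbb E[\mathbb 1_izS]\ge-2\sigma$, that is,

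$$\mathbb E\big[\mathbb 1_i\,z_l^{\nu+1}s^lN(z_l)\big]\le2\sigma.$$

Separating the two signs of $z_l$, we obtain

$$X_l\le\mathbb E\big[\mathbb 1_i\,\mathbb 1\{z_l<0\}\,|z|^{\nu+1}s^lN(-|z|)\big]+2\sigma.$$

The points with $|z|<2^{-2a}$ contribute at most $2^{-2a\nu}$. At the other points, $N(-|z|)\le\frac\theta2N(|z|)$. Moreover, $z_l<0$ exactly when $z_{l-1}=z_{l+1}>0$. The Cauchy–Schwarz inequality thus gives

$$X_l\le\tfrac\theta2\sqrt{X_{l-1}X_{l+1}}+\xi,\qquad\xi=2^{-160ca^2}+2\sigma.$$

Here $\xi\le2^{-148ca^2}\le\frac12\theta^{L^2/4}$. By Lemma 5, both $X_{8a}$ and $X_{8a+1}$ are at most $2^{-128ca^2}$.

These two terms cover both signs of $z$. In each of them, $s^l\ge2^{-9ca^2}$ on $\mathcal X_i$ and $N(|z|)\ge2^{-16ca^2}$. Hence

$$\mathbb E[\mathbb 1_i|z|^{\nu+1}]\le2\cdot2^{-103ca^2}\le2^{-a(\nu+1)},$$

and Jensen's inequality concludes the proof. ∎

Small products of scores force the regression to return the codes themselves. This step does not use the margin.

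**Proposition 3.** *Let $2\sigma\le\alpha\le(\rho\varepsilon/(8k))^{36}$. Suppose that any two classes can be ordered as $(i,j)$ so that $\mathbb E[\mathbb 1_i|g_ig_j|]\le\alpha$. Then $\|\mathbf p-\mathbf h\|\le\sqrt\rho/4$ on a set of probability at least $1-\varepsilon$.*

*Proof.* Put $\beta=(\alpha/\rho)^{1/6}\le1$. We use (3) with four tests, each having two quadratic factors.

(a) For an ordered pair as in the hypothesis, take the test $\omega g_ig_j^2$ and class $i$. This gives $\rho^{-1/2}\,\mathbb E[g_i^2g_j^2]\le\alpha+\sigma$. The left side is symmetric, so $\mathbb E|g_ig_j|\le\sqrt{2\alpha}$ for all $i\ne j$.

(b) For any $i\ne j$, the test $\omega^2g_j^2$ and class $i$ give

$$\mathbb E[\mathbb 1_i\omega^2g_j^2]\le\rho^{-1/2}\,\mathbb E|g_ig_j|+\sigma\le3\beta^3.$$

(c) The test $\omega^3g_j/\sqrt{\pi_j}$ and class $j$ give $\mathbb E[\omega^2g_j^2]/\pi_j\le\sqrt{\pi_j}+\sigma$.

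(d) The test $\omega^4(1-\sum_jf_j)/\sqrt2$, used in the second inequality of (3), gives $\mathbb E[\omega^4(1-\sum_jf_j)^2]\le\sqrt2\,\sigma\le\beta$.

Use (b) if $\pi_j\ge\beta^2$ and (c) otherwise. In both cases, $\mathbb E[\mathbb 1_i\omega^2g_j^2]/\pi_j\le3\beta$ for $i\ne j$. Together with (d), this shows that

$$Z=\sum_{j\ne y(\mathbf x)}\frac{f_j^2}{\pi_j}+\Big(1-\sum_jf_j\Big)^2\qquad\text{satisfies}\qquad\mathbb E[\omega^4Z]\le\frac{3k^2\beta}\rho.$$

On $\mathcal X_i$, we have $\mathbf p-\mathbf h=\sum_{j\ne i}f_j\mathbf h_j+(f_i-1)\mathbf h_i$. By Lemma 1 and the Cauchy–Schwarz inequality, both $\|\sum_{j\ne i}f_j\mathbf h_j\|$ and $|f_i-1|$ are at most $\sqrt{kZ}$.

Let $V=1+2\|\mathbf h\|^2+2\|\mathbf h-\mathbf p\|^2$. Then $\omega^{-2}\le V$ and $\mathbb EV\le5k$, and

$$\|\mathbf p-\mathbf h\|^2\le2kZ(1+\|\mathbf h\|^2)\le2kV^3\omega^4Z.$$

By Markov's inequality, with probability at least $1-\varepsilon$ we have both $V\le10k/\varepsilon$ and $\omega^4Z\le6k^2\beta/(\rho\varepsilon)$. Since $\beta\le\rho^2\varepsilon^4/(8k)^6$, on this event

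$$\|\mathbf p-\mathbf h\|^2\le\frac{12000\,k^6\beta}{\rho\varepsilon^4}\le\frac\rho{16}.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Suppose the classes are $\gamma$-separable and the pairs have quality $\rho$. With parameters depending only on $k,\gamma,\rho,\varepsilon,\delta$, Algorithm 1 returns an $\varepsilon$-faithful representation with probability at least $1-\delta$. The number of pairs, the training time and the evaluation time are at most*

$$\Big(\frac k{\rho\varepsilon}\Big)^{O(\log(2/\gamma))}\,\delta^{-O(1)},$$

*where the implied constants are absolute.*

*Proof.* Let $a=\lceil36\log_2(8k/(\rho\varepsilon))\rceil$. Choose $n_1,n_2,\sigma$ as in Proposition 2, $\tau$ as in (2), and $\zeta,T,m$ as in Proposition 1. Then $\log(1/\tau)=O(a\ell)$, which gives the stated cost.

With probability at least $1-\delta$, the output $\mathbf q$ satisfies (1) with a $\tau$-calibrated map $\mathbf p$. Apply Proposition 2, and then Proposition 3 with $\alpha=2^{-a}$. We obtain $\|\mathbf p-\mathbf h\|\le\sqrt\rho/4$ on a set $\mathcal G$ of probability at least $1-\varepsilon$.

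Let $\mathbf x,\mathbf z\in\mathcal G$. If they have the same class, then $\|\mathbf p(\mathbf x)-\mathbf p(\mathbf z)\|^2\le\rho/4$. Otherwise, by Lemma 1, this squared distance is at least $(\sqrt2-\frac12)^2\rho>3\rho/4$. Passing from $\mathbf p$ to $\mathbf q$ changes it by at most $4\zeta<\rho/4$. ∎

**Corollary 1.** *Run the algorithm with $\varepsilon=\delta/m_0$. Draw $m_0$ fresh examples from $D$, and link two of them when $\|\mathbf q(\mathbf x)-\mathbf q(\mathbf z)\|^2\le\rho/2$. With probability at least $1-2\delta$, the connected components are exactly the classes of the sample.*

*Proof.* If $\mathbf q$ is faithful, a union bound puts all $m_0$ examples in $\mathcal G$ with probability at least $1-\delta$. ∎

*Remark 1.* On this event, any supervised learner, such as a one-against-one SVM, receives the sample that a noise-free teacher would have provided, up to class names. Its usual generalization guarantee therefore applies. This is the kind of equivalence between a generated set and a clean training set that is asked for in [1], obtained here by a different algorithm and without labels.

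## 4 Examples

**Classes Separated by Equations.** When a polynomial vanishes on one class and stays away from zero on the other, no chain is needed.

**Theorem 2.** *Let the pairs have quality $\rho$, and let $r\ge1$. Suppose that any two classes can be ordered as $(i,j)$ so that some $R\in\mathcal P_r$ vanishes on $\mathcal X_j$ and satisfies $|R|\ge\gamma$ on $\mathcal X_i$. Then Algorithm 1 returns an $\varepsilon$-faithful representation with probability at least $1-\delta$, in time polynomial in $k,2^r,1/\gamma,1/\rho,1/\varepsilon$ and $1/\delta$.*

*Proof.* Take $n_1=2$, $n_2=2r$, $\alpha=(\rho\varepsilon/(8k))^{36}$ and $\sigma=\alpha^2\gamma^2/2$. Inequality (4) with $F=g_jR^2$ gives $\gamma^2\,\mathbb E[\mathbb 1_ig_j^2]\le2\sigma$. Hence $\mathbb E[\mathbb 1_i|g_ig_j|]\le\alpha$. Use this in place of Proposition 2 in the proof of Theorem 1. The value of $1/\tau$ given by (2) is now polynomial in the stated parameters. ∎

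For instance, take a DNF formula on the cube $\{\pm1/\sqrt d\}^d$. Classify each point by the first term it satisfies, with one more class for the points that satisfy none. The number of violated literals of a term, divided by $d$, belongs to $\mathcal P_1$. It vanishes on the class of that term and is at least $1/d$ on all later classes. These classes, and in particular the leaves of a decision tree, are thus recovered from pairs in polynomial time under any distribution.

**Hidden Markov Models.** Consider a stationary hidden chain that stays in its current state with probability at least $1-\eta>1/2$. Two consecutive observations, put in random order, follow Definition 2 with $\rho=1-2\eta$. If the emission distributions are $\gamma$-separable, Theorem 1 learns to decode the states from independent pairs of this kind. No rank assumption on the emissions is required.

**Intersections of Halfspaces.** Take $\sqrt d$ halfspaces with polynomially bounded integer weights on the Boolean cube. Classify each point by the first constraint it violates, the intersection being the last class. After scaling, these classes are $\gamma$-separable with $\gamma=d^{-O(1)}$. For constant $\rho,\varepsilon,\delta$, Theorem 1 recovers them from pairs in time $d^{O(\log d)}$. In contrast, learning the intersection from its clean binary labels has statistical query complexity $2^{\tilde\Omega(\sqrt d)}$ [21] (see also [14]). Pairs reflect all the classes at once, and the algorithm depends on this.

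## 5 Conclusion

Noisy unlabelled pairs suffice to recover any number of pairwise separable classes in quasi-polynomial time, under arbitrary class distributions. The algorithm uses only sample averages and linear algebra, and it produces a correctly labelled training set for any subsequent learner.

The guarantee is theoretical. Its constants are large, and it requires the members of a pair to be independent given their classes. Whether the running time in Theorem 1 can be made polynomial in $k$ and $1/\gamma$ simultaneously remains open.
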